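# A Short Proof of the 2-Approximation Theorem for Integer Programs with Two Variables per Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yehuda and Rawitz proved that a bounded integer minimization program with non-negative weights, $n$ variables and $m$ two-variable constraints can be 2-approximated in $O(nmU)$ time and $O(m)$ space, where $U$ is the length of the longest range. We give a simpler, self-contained proof. Lowering the upper bound of one variable at a time generates a list of covering conditions. One pass over the list pays for them as if they were the edges of a vertex cover instance, and a second pass discards what is not needed. There is no branching, backtracking or recursion. Like the original theorem, the proof extends to non-negative monotone weight functions and to axis-convex constraints given by a constant-time oracle.

**Key words:** Integer Programming, Approximation Algorithm, Constraint Propagation, Vertex Cover, 2SAT.

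## 1 Introduction

This paper revisits the main theorem of Bar-Yehuda and Rawitz [3], which concerns the following problem:

$$\begin{array}{lll} \text{(2VIP)} & \min \sum_{i=1}^{n} w_i x_i & \\ & \text{s.t.} \quad a_k x_{i_k} + b_k x_{j_k} \geq c_k & k=1,\ldots,m \\ & \qquad\ \ x_i \in [\ell_i,u_i] & i=1,\ldots,n \end{array}$$

Here $w_i\ge 0$, $a_k,b_k,c_k\in\mathbb Z$ and $\ell_i,u_i\in\mathbb N$, and all intervals are intervals of integers. Let $U=\max_i\{u_i-\ell_i\}$.

Weighted vertex cover and minimum weight 2SAT are special cases, with 2-approximations due to Bar-Yehuda and Even [2] and to Gusfield and Pitt [5], respectively. Hochbaum, Megiddo, Naor and Tamir [6] used maximum flow to obtain the same ratio for 2VIP in time $O(nmU^2\log(n^2U/m))$.

Bar-Yehuda and Rawitz [3] reduced the time to $O(nmU)$ and the space to $O(m)$. Their algorithm halves the range of a variable, propagates both halves, performs a local-ratio step on the two results, and recurses into the cheaper half. The analysis uses an extended problem and a six-case induction, including an exchange argument which shows that the chosen half retains an optimum of the residual problem. The approach is also outlined in [1]. We know of no other proof of these bounds.

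We prove the same theorem by propagating only bounds of the form $x_t\le\alpha$. If such a bound forces $x_j\ge\beta$, then every feasible solution satisfies the covering condition

$$x_t\ge\alpha+1\quad\text{or}\quad x_j\ge\beta .$$

The main point is that, in a feasible system, a vector within the bounds that meets all these conditions lies above a feasible solution. The weights can therefore be handled two variables at a time, before any solution is ruled out, and no exchange argument is needed. Moreover, the bounds tried for a fixed $t$ are nested, so a single propagation serves them all, and no halving is needed.

Several ingredients are known. For Boolean variables, the use of implied clauses goes back to [5], and an explicit reduction to vertex cover through the implied positive clauses was given by Misra, Narayanaswamy, Raman and Shankar [9]. The payment step is that of [2], analyzed with the invariant that Koufogiannakis and Young [8] use for upward-closed constraints. The propagation loop and the rounding in Lemma 1 appear in [3], which builds on Even, Itai and Shamir [4]. Our contribution is the one-sided sweep, which brings the vertex cover argument to integer ranges within the required time and space, and also recovers the solution. Everything we use is proved below.

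Section 2 presents the sweep and derives a feasibility algorithm from it. Section 3 proves the theorem, and Section 4 extends it to the nonlinear constraints and weights of [3]. The $O(mU)$ time algorithms of [3] for feasibility and for monotone systems are separate results, which we neither use nor reprove. Table 1 compares the two proofs.

**Table 1: Comparison of the Proofs**

| | Bar-Yehuda and Rawitz [3] | This paper |
|---|---|---|
| Propagation | Both halves of a range, in a shrinking instance | One side, in the original instance |
| Weight step | Balances two vectors of lower bounds | Adds $\varepsilon$ to two numbers |
| Ratio | Extended problem, local-ratio theorem, six-case induction | One invariant |
| Running time | Rounds of halving, geometric series | $2n$ sweeps |

## 2 Feasibility by Sweeping

As in [3], time counts arithmetic operations and space counts stored numbers. A constraint with $i_k=j_k$ can be absorbed into the bounds, and a variable that occurs in no constraint can be set to its lower bound. We therefore assume that $i_k\ne j_k$ and that every variable occurs in a constraint, so $n\le 2m$. We also assume $\ell\le u$ and $U\ge1$, since the problem is trivial otherwise. Vectors are compared coordinatewise, and $\min\emptyset=\infty$.

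**Definition 1:** Let constraint $k$ involve $x_i$ and $x_j$, in either order. For an interval $I$, let

$$\mathrm{support}(k,i,I)=\{\beta : x_i=\gamma,\ x_j=\beta\text{ satisfy constraint }k\text{ for some }\gamma\in I\}.$$

Intervals $B_1,\ldots,B_n$ are *stable* if $B_j\subseteq\mathrm{support}(k,i,B_i)$ for all such $k,i,j$.

For the constraint $ax_i+bx_j\ge c$, the support of a non-empty interval $[r,s]$ is $\{\beta: b\beta\ge c-\max\{ar,as\}\}$. The support of $\emptyset$ is empty. Thus the intersection of a support with an interval is an interval, computable in $O(1)$ time.

**Lemma 1:** Let the intervals $B_i\subseteq[\ell_i,u_i]$ be stable and non-empty, and let $y$ be feasible. For each $i$, let $y'_i$ be the point of $B_i$ nearest to $y_i$. Then $y'$ is feasible.

**Proof:** Consider a constraint $ax_i+bx_j\ge c$. If neither term decreases in passing from $y$ to $y'$, the constraint still holds. Otherwise, say $ay'_i<ay_i$. By stability, $a\gamma+by'_j\ge c$ for some $\gamma\in B_i$. Since $y'_i$ lies between $\gamma$ and $y_i$, we have $a\gamma\le ay'_i$. Hence $ay'_i+by'_j\ge c$. □

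The routine in Figure 1 lowers the upper bound of $x_t$ one unit at a time, and reports the lower bounds that result. It works on its own copy of the ranges and never changes the instance.

> **Routine *Sweep*$(t)$**
>
> For all $i$: $B_i\leftarrow[\ell_i,u_i]$ and mark $x_i$
> For $\alpha=u_t-1$ down to $\ell_t$ do
> &emsp; $B_t\leftarrow B_t\cap[\ell_t,\alpha]$ and mark $x_t$
> &emsp; While some variable $x_i$ is marked do
> &emsp;&emsp; Unmark $x_i$
> &emsp;&emsp; For each constraint $k$ on $x_i$, with other variable $x_j$, do
> &emsp;&emsp;&emsp; $B_j\leftarrow B_j\cap\mathrm{support}(k,i,B_i)$
> &emsp;&emsp;&emsp; If $B_j$ shrank then mark $x_j$
> &emsp; Report $L(t,\alpha)=(\min B_1,\ldots,\min B_n)$

Figure 1: Routine *Sweep*.

**Observation 1:** When $L(t,\alpha)$ is reported, the intervals are stable. Every feasible $y$ with $y_t\le\alpha$ satisfies $y\ge L(t,\alpha)$.

**Proof:** The inclusion $B_j\subseteq\mathrm{support}(k,i,B_i)$ holds once $x_i$ has been processed. It can be broken only when $B_i$ shrinks, and then $x_i$ is marked again. For the second claim, every step up to this report preserves the property that $y_i\in B_i$ for all $i$. □

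**Definition 2:** An integer vector $z$ with $\ell\le z\le u$ is a *ceiling* if $y\le z$ for some feasible solution $y$.

The next lemma drives both passes of the approximation algorithm.

**Lemma 2:** If $z$ is a ceiling and $L(t,\alpha)\le z$, then $z$ remains a ceiling when $z_t$ is replaced by $\alpha$.

**Proof:** Let $y\le z$ be feasible, and consider the intervals at the time $L(t,\alpha)$ is reported. They are stable, and they are non-empty because $L(t,\alpha)$ is finite. The feasible solution $y'$ of Lemma 1 satisfies $y'_t\le\alpha$, and $y'_i\le\max\{y_i,\min B_i\}\le z_i$ for all $i$. □

A minimal ceiling is itself feasible, so we can find a solution by lowering a ceiling greedily, as in Figure 2.

> **Algorithm *Prune*$(z)$**
>
> For $t=1$ to $n$, and each $L(t,\alpha)$ reported by *Sweep*$(t)$, do
> &emsp; If $\alpha<z_t$ and $L(t,\alpha)\le z$ then $z_t\leftarrow\alpha$
> If $z$ is feasible then return $z$, else return "fail"

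Figure 2: Feasibility Algorithm.

**Theorem 1:** Given a ceiling $z$, Algorithm *Prune* returns a feasible solution $x\le z$.

**Proof:** Let $x$ be the final value of $z$. By Lemma 2 it is a ceiling, so some feasible $y$ satisfies $y\le x$. Suppose that $y_t<x_t$ for some $t$. When the algorithm examined $t$ and $\alpha=y_t$, we had $\alpha<z_t$ and, by Observation 1, $L(t,\alpha)\le y\le x\le z$. So $z_t$ was lowered to $y_t$, a contradiction. Therefore $x=y$. □

In particular, *Prune*$(u)$ finds a feasible solution whenever there is one.

## 3 From Covering to Approximation

It remains to find a cheap ceiling. By Observation 1, every feasible $y$ satisfies

$$y_t\ge\alpha+1\quad\text{or}\quad y_j\ge L_j(t,\alpha)\tag{1}$$

for all $t$, all $j$ and all $\alpha\in[\ell_t,u_t-1]$.

Write $\omega_i(\gamma)=w_i\gamma$ for $\gamma\in[\ell_i,u_i]$, and let $\omega_i(\infty)=\infty$. The algorithm in Figure 3 keeps a budget $p_i$ for each variable. For each condition (1), it raises the two budgets equally until one of them pays for its alternative. If $j=t$, that budget receives both increments.

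> **Algorithm *Cover***
>
> For all $i$: $p_i\leftarrow\omega_i(\ell_i)$
> For $t=1$ to $n$, and each $L(t,\alpha)$ reported by *Sweep*$(t)$, do
> &emsp; For $j=1$ to $n$ do
> &emsp;&emsp; $\varepsilon\leftarrow\min\{\omega_t(\alpha+1)-p_t,\ \omega_j(L_j(t,\alpha))-p_j\}$
> &emsp;&emsp; If $\varepsilon>0$ then add $\varepsilon$ to $p_t$ and add $\varepsilon$ to $p_j$
> For all $i$: $z_i\leftarrow\max\{\gamma\in[\ell_i,u_i]:\omega_i(\gamma)\le p_i\}$
> Return *Prune*$(z)$

Figure 3: 2-Approximation Algorithm.

Since $\alpha+1\le u_t$, the budgets stay finite. They never decrease, so $z$ is well defined. In the next two lemmas, $z$ is the vector passed to *Prune*.

**Lemma 3:** If the system is feasible, then $z$ is a ceiling.

**Proof:** Consider any $t$ with $z_t<u_t$, and any $j$. From the step for $t$, $\alpha=z_t$ and $j$ onward, we have

$$\omega_t(z_t+1)\le p_t\quad\text{or}\quad\omega_j(L_j(t,z_t))\le p_j .$$

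The maximality of $z_t$ excludes the first alternative, and the second gives $L_j(t,z_t)\le z_j$. Thus $L(t,z_t)\le z$.

Now start from the ceiling $u$, and replace $u_t$ by $z_t$ for one such $t$ at a time. The current vector is always at least $z$, so Lemma 2 applies to each replacement. The last vector is $z$. □

**Lemma 4:** Every feasible $y$ satisfies $\sum_i\omega_i(z_i)\le2\sum_i\omega_i(y_i)$.

**Proof:** Since $\omega_i(z_i)\le p_i$, it suffices to show that the algorithm maintains

$$\sum_i p_i\ \le\ 2\sum_i\min\{p_i,\omega_i(y_i)\}.$$

This holds initially, because $0\le p_i\le\omega_i(y_i)$. A step with $\varepsilon>0$ adds $2\varepsilon$ to the left side. By (1) and the choice of $\varepsilon$, some $i\in\{t,j\}$ has $p_i+\varepsilon\le\omega_i(y_i)$ before the step. So the right side grows by at least $2\varepsilon$. □

**Theorem 2:** Algorithm *Cover* returns a 2-approximation for every feasible 2VIP system, and returns "fail" for every infeasible one.

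**Proof:** If the system is feasible, then Lemma 3 and Theorem 1 show that the output is a feasible $x\le z$. Its weight is at most that of $z$, which is at most twice the optimum by Lemma 4. If the system is infeasible, the final test in *Prune* fails. □

**Theorem 3:** Algorithm *Cover* runs in $O(nmU)$ time and $O(m)$ space.

**Proof:** Store with each variable $x_i$ the list of its $m_i$ constraints. During a sweep, $B_i$ shrinks at most $U+1$ times and $\alpha$ takes at most $U$ values, so $x_i$ is marked $O(U)$ times. The propagation in the entire sweep therefore takes $O(\sum_i m_iU)=O(mU)$ time. There are at most $U$ reports, and each takes $O(n)=O(m)$ time to produce and use.

The algorithm performs $2n$ sweeps, including those of *Prune*, and the remaining work takes $O(nU+m)$ time. Each report is used at once and then discarded, so only the input and a constant number of arrays of length $n$ are stored. □

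## 4 Generalizations

The theorem is extended in [3] to certain nonlinear constraints and weights. Algorithm *Cover* handles both without change.

### 4.1 Axis-Convex Constraints

Following [3], a constraint $\mathcal C\subseteq\mathbb N^2$ is *axis-convex* if any two of its points are joined by a shortest lattice path contained in $\mathcal C$. Such a path takes unit steps and is monotone in each coordinate. As in [3], we assume an $O(1)$ time oracle that, given an interval for one variable, returns the tight range of the other, that is, the smallest interval containing the support.

We used linearity of the constraints only to compute supports and to prove Lemma 1. The support of an interval $I$ is still an interval. Indeed, a shortest path between two points with $x_i\in I$ keeps $x_i$ in $I$ and visits every intermediate value of $x_j$. Hence the oracle returns exactly the support.

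**Lemma 5:** Lemma 1 holds for axis-convex constraints.

**Proof:** Let $\mathcal C$ be a constraint on $x_i$ and $x_j$. By stability, it contains points $(\gamma,y'_j)$ and $(y'_i,\delta)$ with $\gamma\in B_i$ and $\delta\in B_j$.

Since $y'_i$ lies between $y_i$ and $\gamma$, a shortest path in $\mathcal C$ from $(y_i,y_j)$ to $(\gamma,y'_j)$ visits a point $(y'_i,\eta)$ with $\eta$ between $y_j$ and $y'_j$. As $y'_j$ lies between $y_j$ and $\delta$, it also lies between $\eta$ and $\delta$. The only shortest path from $(y'_i,\eta)$ to $(y'_i,\delta)$ is a straight segment, so $(y'_i,y'_j)\in\mathcal C$. □

This is an instance of the known closure of such relations under coordinatewise medians (see [7]).

### 4.2 Monotone Weight Functions

Section 3 uses only that each $\omega_i$ is non-negative and non-decreasing on $[\ell_i,u_i]$, and can be evaluated in $O(1)$ time. These conditions also hold for the objective of the extended problem E2VIP of [3].

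**Corollary 4:** Consider the minimization of $\sum_i\omega_i(x_i)$ over $x_i\in[\ell_i,u_i]$, subject to $m$ axis-convex constraints with $O(1)$ time oracles. If each $\omega_i$ is non-negative, non-decreasing and computable in $O(1)$ time, then Algorithm *Cover* finds a 2-approximation, or correctly reports infeasibility, in $O(nmU)$ time and $O(m)$ space.
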